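# Minibatch Noise Removes the Error Floor of Delay-Aware Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** `StoFedDelAv` is a federated learning (FL) algorithm that handles communication delay with a local-global combiner and returns the best global model the server has seen. Its minibatch sizes are tuned on the premise that smaller minibatches save energy at the expense of loss. We ask whether full batches would be the right choice if energy were free. For smooth, strongly convex objectives with client drift, they are not. Full batches leave an error floor. If the minibatch noise spans the $d$-dimensional model space, the output converges almost surely to the exact optimum at every small fixed learning rate $\eta$, with loss gap $K^{-2/d+O(\sqrt\eta)}$ after $K$ rounds. For $d\ge3$ we determine the gap up to constants over polynomial horizons, derive its limit law, and obtain the optimal minibatch sizes. The proofs rest on a local limit theorem that holds at scales as small as $\exp(-\eta^{-1/2})$, although the noise takes only finitely many values.

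## I. Introduction

FL trains a model across edge devices that keep their data private. Each device takes several gradient steps between aggregations. When the datasets differ, these steps move the limit of the algorithm away from the optimum, an effect known as client drift.

Nickel et al. [1] proposed `StoFedDelAv` for networks in which the global model also arrives late. Devices draw minibatches without replacement and mix their local models with the delayed global model. The server outputs the global model of smallest loss. Minibatch sizes are chosen by trading energy and time against an upper bound on the loss, and this bound improves as the minibatches grow.

However, a server that keeps its best model gains from favorable fluctuations and discards the others. We therefore ask: *which minibatch sizes minimize the actual loss of the output when resources are free?*

### A. Related Works

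The best-model rule and the delayed combiner appear in [3] and [2], respectively. The bounds in [1]–[3] do not vanish at a fixed learning rate. With decaying rates, [4] obtains an $O(1/k)$ guarantee for a hierarchical version.

For constant learning rates, Pflug [5] established Gaussian limits of stochastic gradient descent (SGD), and Dieuleveut et al. [6] expanded its stationary moments. The closest FL work is that of Mangold et al. [7], who expand the stationary bias of FedAvg and cancel its leading term by extrapolation. Later works refine the stochastic bias [8] and the deterministic fixed-point error [9]. SCAFFOLD [10] removes drift by changing the updates. Moment expansions and weak limits do not determine the best of $K$ models, which depends on events of probability about $1/K$.

On finite data, SGD is an iterated function system [11], whose stationary law can be singular even for scalar quadratics [12]. Hare and Sidorov [13] showed that certain weakly contracting affine systems have attractors with interior. This is a linear precursor of our qualitative conclusion. For independent samples with a density, the exponent $2/d$ and the Weibull law are classical in random search [14]. To our knowledge, neither has been established for SGD on finite data, even with one device.

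Our proofs use Hadamard's graph transform, Lyapunov functions in the manner of Lamperti [15], and the block method of extreme value theory [16].

### B. Outline and Summary of Contributions

- We prove a local limit theorem for the global model, allowing nonlinear gradients, discrete noise, local steps and delay (Sec. III).
- We show that the unmodified algorithm has no error floor, and we bound its loss gap from both sides. With a tuned learning rate, the gap has order $K^{-4/3}$ for $d=3$ and $K^{-1}$ for $d=4$ (Sec. III).
- We find the asymptotically optimal minibatch sizes. They place the optimum at Mahalanobis distance $\sqrt d$ from the center of the fluctuations (Sec. IV).

## II. System Model and Algorithm

### A. Network and Machine Learning Model

Device $i\in\{1,\dots,I\}$ holds $N_i\ge2$ datapoints with losses $f_{ij}:\mathbb R^d\to\mathbb R$. Let
$$F_i=\frac1{N_i}\sum_jf_{ij},\qquad \rho_i=\frac{N_i}{\sum_jN_j},\qquad F=\sum_i\rho_iF_i.$$

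**Assumption 1.** *$F$ is $\mu$-strongly convex. Each $f_{ij}$ has an $M$-Lipschitz Hessian of norm at most $\beta$.*

**Assumption 2.** *$\|\nabla f_{ij}(w)-\nabla F(w)\|\le\delta$ for all $i,j,w$.*

Assumption 2 follows from the gradient dissimilarity and data variability conditions of [1]. Strong convexity and the Hessian condition replace the Lipschitz-loss condition used there. Regularized logistic regression satisfies both assumptions.

Let $w^\star$ minimize $F$, and put $F^\star=F(w^\star)$ and $H=\nabla^2F(w^\star)$. Let $\Sigma_i$ be the sample covariance, with divisor $N_i-1$, of the vectors $\nabla f_{ij}(w^\star)$.

### B. `StoFedDelAv` Algorithm

Fix a round length $\tau$, a delay $0\le\Delta\le\tau$ and a combiner weight $\alpha\in(0,1]$ with $\alpha\Delta<\tau$. All devices start from a model $m_0$ with $\|m_0-w^\star\|\le R$, where $R\ge1$.

**Distributed SGD:** A local step has learning rate $\eta$. It uses $n_i$ datapoints drawn uniformly without replacement, independently across steps and devices.

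**Model Synchronization:** In round $k$, the devices upload their models, whose weighted average is $m_k=\sum_i\rho_iw_i$. Each device takes $\Delta$ local steps, sets $w_i\leftarrow\alpha m_k+(1-\alpha)w_i$, and takes $\tau-\Delta$ further steps. The output is
$$w^K\in\arg\min\{F(w):w\in\{m_0,\dots,m_{K-1}\}\}.$$

**Definition 1.** *The noise levels are*
$$s_i^2=\frac1{n_i}-\frac1{N_i},\qquad v_i=\frac{s_i^2}{\eta},\qquad s=\max_is_i,\qquad\sigma=s\sqrt\eta .$$

**Assumption 3.** *$s>0$ and $\Sigma\triangleq s^{-2}\sum_i\rho_i^2s_i^2\Sigma_i\succeq\lambda\,\mathrm{Id}$, where $\lambda>0$.*

**Assumption 4.** *$s^2\ge\lambda\eta$.*

For fixed data and small $\eta$, both hold as soon as one device with $\Sigma_i\succ0$ omits one datapoint per step.

Throughout, $\eta\le\eta_0$. The positive constants $\eta_0,c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $d,I,\tau,\Delta,\alpha,\mu,\beta,M,\delta,\lambda,R$. They do not depend on $n_i$ or $N_i$.

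## III. Convergence Analysis of the Best Model

All proofs are in the appendix. The delay and the combiner enter through
$$\kappa_1=\tau-\alpha\Delta,\qquad \kappa_2=\tau-\Delta+(1-\alpha)^2\Delta,$$
$$\kappa_3=(1-\alpha)\Big[\frac{\tau^2}{\alpha}-\frac{\Delta(\Delta+1)}2\Big]+\frac{(\tau-\Delta)(\tau-\Delta-1)}2 .$$

**Definition 2.** *The drift vector is*
$$b=\frac{\kappa_3}{\kappa_1}H^{-1}\sum_i\rho_i\nabla^2F_i(w^\star)\nabla F_i(w^\star).$$
*The matrix $\Gamma(v)$ solves $\kappa_1(H\Gamma+\Gamma H)=\kappa_2\sum_i\rho_i^2v_i\Sigma_i$, and*
$$\Phi(v)=\log\det\Gamma(v)+b^{\mathsf T}\Gamma(v)^{-1}b .$$

We begin with full batches. The expansion below is that of [7] when $\alpha=1$ and $\Delta=0$.

**Lemma 1.** *Under Assumptions 1–2, the full-batch iterates converge to a point $m^\circ=w^\star+\eta b+O(\eta^2)$. If $m^\circ\ne w^\star$, then $\lim_KF(w^K)>F^\star$ for all but countably many $m_0$.*

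With minibatches, $m_k$ has finite support. It is nevertheless exponentially close to a vector with a nearly Gaussian density.

**Proposition 1.** *Under Assumptions 1–3, let $\gamma$ be the centered Gaussian density with covariance $\eta^2\Gamma(v)/\sigma^2$. Then $m_k$ can be coupled with a vector $\tilde m_k$ of density $p_k$ such that $\mathbb E\|m_k-\tilde m_k\|\le Ce^{-c\eta k}$ and*
$$e^{-C\eta^{3/2}k}\,[\gamma(x)-\epsilon(x)]\le\sigma^dp_k(m^\circ+\sigma x)\le e^{C\eta^{3/2}k}\,[\gamma(x)+\epsilon(x)],$$
*where $\epsilon(x)=C\sqrt\eta\,(1+\|x\|)^{-d}$.*

The coupling improves at rate $\eta$, whereas the density bounds deteriorate only at rate $\eta^{3/2}$. This difference lets us resolve very small sets. Let $\omega_d$ be the volume of the unit ball, and put
$$B_r=\Big\{w:F(w)-F^\star\le \frac{r^2}2\Big\},\qquad p(r)=\frac{\omega_d\,e^{-\Phi(v)/2}}{\sqrt{\det H}}\Big(\frac r{\sqrt{2\pi}\,\eta}\Big)^d .$$

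**Lemma 2.** *Under Assumptions 1–4, $p(r)\asymp(r/\sigma)^d$. For $0<r\le\sigma$ and $k\ge k(r)\triangleq\lceil C\eta^{-1}\log(1/r)\rceil$,*
$$\mathbb P(m_k\in B_r)=p(r)\exp\!\big(O(\sqrt\eta\log(1/r)+r/\sigma)\big).$$

**Theorem 1.** *Under Assumptions 1–4, fix $\eta\le\eta_0$. Almost surely, for all large $K$,*
$$F(w^K)-F^\star\le K^{-2/d+C\sqrt\eta}.$$
*For all but countably many $m_0$, almost surely also $F(w^K)-F^\star\ge K^{-2/d-C\sqrt\eta}$ for all large $K$.*

Thus, whenever there is a floor, every minibatch choice satisfying Assumptions 3–4 eventually beats full batches.

For finite horizons, fix $\iota\in(0,1)$ and consider the limit
$$\eta\to0,\qquad\eta^{-1-\iota}\le K\le\eta^{-1/\iota},\qquad\|m_0-w^\star\|\ge1/R.\tag{1}$$
The datasets and minibatch sizes may vary with $\eta$, provided the constants in the assumptions stay fixed.

**Theorem 2.** *Let $d\ge3$, let Assumptions 1–4 hold, and take the limit (1).*

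*(a) Put $\mathcal E=s^2\eta\max\{K^{-2/d},(\eta K)^{-2/(d-2)}\}$. For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for small $\eta$,*
$$\mathbb P\big(\mathcal E/C_\varepsilon\le F(w^K)-F^\star\le C_\varepsilon\mathcal E\big)\ge1-\varepsilon .$$

*(b) Suppose also that $K\eta^{d/2}\to\infty$ and $s\min_in_i\to\infty$. Then, for every $x>0$,*
$$\mathbb P\big(F(w^K)-F^\star>x\,\mathcal L(v)\big)\to e^{-x^{d/2}},$$
*where*
$$\mathcal L(v)=\pi\eta^2(\det H)^{1/d}(\omega_dK)^{-2/d}\,e^{\Phi(v)/d}.\tag{2}$$

For fixed data and minibatch sizes, take $\eta=K^{-a}$ with $0<a<1$. Part (a) gives a gap of order $K^{-e(a)}$, where
$$e(a)=a+\min\Big\{\frac2d,\frac{2(1-a)}{d-2}\Big\}.$$
Dimension four is therefore critical:

- For $d=3$, the exponent reaches $4/3$ at $a=2/3$.
- For $d=4$, it equals $1$ for every $a\in[1/2,1)$.
- For $d\ge5$, it stays below $1$.

## IV. Network Optimization Problem

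### A. Problem Formulation

Remove the energy and time costs and the battery limits from the design problem of [1]. Full batches then minimize its loss bound. By (2), the actual loss instead leads to
$$\mathcal P:\qquad\min_{v\ge0,\ v\ne0}\ \log\det\Gamma(v)+b^{\mathsf T}\Gamma(v)^{-1}b .$$
Since $\Gamma$ is linear in $v$, this is maximum likelihood estimation of Gaussian variance components, with the drift vector as the single observation.

### B. Optimal Minibatch Sizes

**Theorem 3.** *Let $d\ge3$ and let Assumptions 1–2 hold. Suppose $\|b\|\ge\lambda$ and $\rho_i^2\Sigma_i\succeq\lambda\,\mathrm{Id}$ for every $i$. Take the limit (1) with $K\eta^{d/2}\to\infty$ and $\sqrt\eta\min_iN_i\to\infty$.*

*(a) Problem $\mathcal P$ has a solution, and every solution $v^\star$ satisfies $b^{\mathsf T}\Gamma(v^\star)^{-1}b=d$.*

*(b) The minibatch sizes*
$$n_i^\star=\Big\lceil\frac1{1/N_i+\eta v_i^\star}\Big\rceil$$
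*give $\mathbb P(F(w^K)-F^\star>x\mathcal L(v^\star))\to e^{-x^{d/2}}$ for every $x>0$.*

*(c) For every choice of minibatch sizes, including full batches, and $J=\lceil C\eta^{-1}\log K\rceil=o(K)$,*
$$\liminf\ \mathbb P\Big(\min_{J\le k<K}F(m_k)-F^\star>x\mathcal L(v^\star)\Big)\ge e^{-x^{d/2}} .$$

The burn-in in (c) excludes a nearly deterministic trajectory that happens to pass through $w^\star$ on its way to $m^\circ$. Since $b\propto\kappa_3/\kappa_1$ and $\Gamma\propto\kappa_2/\kappa_1$, the delay and the combiner affect $v^\star$ only through the factor $\kappa_3^2/(\kappa_1\kappa_2)$.

## V. Worked Example

Consider two devices of equal size with
$$f_{ij}(w)=\tfrac12\|w\|^2\pm\tfrac12\sum_{l=1}^d(1-\cos w_l)+x_{ij}^{\mathsf T}w,$$
where the sign depends on the device. Let the features be bounded, with means $\pm g$ and identity sample covariance. Then
$$H=\mathrm{Id},\qquad b=\frac{\kappa_3}{2\kappa_1}g,\qquad \Gamma(v)=\frac{\kappa_2(v_1+v_2)}{8\kappa_1}\mathrm{Id}.$$
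An optimal choice is
$$\frac1{n_i}-\frac1{N_i}=\eta\,\frac{\kappa_3^2}{\kappa_1\kappa_2}\,\frac{\|g\|^2}{d}.$$
For $\tau=20$, the middle factor is about $90$ for FedAvg without delay. It is about $1541$ for $\Delta=19$ and $\alpha=1/2$.

Replacing $v^\star$ by $tv^\star$ multiplies $\mathcal L$ by $te^{1/t-1}$. Ten times too much variance costs a factor of about $4$, while ten times too little costs about $810$.

## VI. Conclusion and Future Work

Under the best-model rule, minibatch noise removes the error floor of `StoFedDelAv`, and the optimal amount of noise is set by the client drift.

The gain is slow when $d$ is large, and our lower bounds show that this is inherent to the algorithm. As in [1], the server compares exact losses, and we do not charge for those evaluations. We have not determined whether the $O(\sqrt\eta)$ term in Theorem 1 can be removed, nor the analogue of Theorem 2 for $d\le2$. Degenerate noise and time-varying minibatch sizes also remain open.

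## References

[1] D. Nickel, F. P.-C. Lin, S. Hosseinalipour, N. Michelusi, and C. G. Brinton, "Resource-efficient and delay-aware federated learning design under edge heterogeneity," arXiv:2112.13926.

[2] F. P.-C. Lin, C. G. Brinton, and N. Michelusi, "Federated learning with communication delay in edge networks," arXiv:2008.09323.

[3] S. Wang et al., "Adaptive federated learning in resource constrained edge computing systems," *IEEE JSAC*, 2019.

[4] F. P.-C. Lin, S. Hosseinalipour, N. Michelusi, and C. G. Brinton, "Delay-aware hierarchical federated learning," arXiv:2303.12414.

[5] G. Pflug, "Stochastic minimization with constant step-size: Asymptotic laws," *SIAM J. Control Optim.*, 1986.

[6] A. Dieuleveut, A. Durmus, and F. Bach, "Bridging the gap between constant step size stochastic gradient descent and Markov chains," *Ann. Statist.*, 2020.

[7] P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, and E. Moulines, "Refined analysis of constant step size federated averaging and federated Richardson-Romberg extrapolation," arXiv:2412.01389.

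[8] Y.-P. Tang and G.-J. Peng, "Characterizing client-independent stationary bias for SCAFFOLD and FedAvg in federated learning," arXiv:2608.26765.

[9] M. Wang, "Faster to the wrong answer: The price of local updates in federated optimization," arXiv:2611.24057.

[10] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," *ICML*, 2020.

[11] A. Camuto et al., "Fractal structure and generalization properties of stochastic optimization algorithms," *NeurIPS*, 2021.

[12] P. Erdős, "On a family of symmetric Bernoulli convolutions," *Amer. J. Math.*, 1939.

[13] K. G. Hare and N. Sidorov, "Multidimensional self-affine sets: Non-empty interior and the set of uniqueness," *Studia Math.*, 2015.

[14] L. de Haan, "Estimation of the minimum of a function using order statistics," *JASA*, 1981.

[15] J. Lamperti, "Criteria for the recurrence or transience of stochastic process. I," *J. Math. Anal. Appl.*, 1960.

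[16] M. R. Leadbetter, G. Lindgren, and H. Rootzén, *Extremes and Related Properties of Random Sequences and Processes*, Springer, 1983.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *JASA*, 1963.

[18] J. Hájek, "Limiting distributions in simple random sampling from a finite population," *Publ. Math. Inst. Hung. Acad. Sci.*, 1960.

## Appendix A

We use two published facts about the sum $S$ of $n$ draws without replacement from a centered population of $N$ numbers in $[-L,L]$.

- $\mathbb P(|S|\ge t)\le2\exp(-t^2/(2nL^2))$ [17].
- If $L$ is fixed, the population variance is bounded away from zero, and $\min(n,N-n)\to\infty$, then $S/\sqrt{\operatorname{Var}S}$ converges in law to a standard Gaussian [18].

### A. Analysis of One Round

Write the state at an upload as $(m,u)$, where $u_i=w_i-m$, so that $\sum_i\rho_iu_i=0$. Put $\|u\|=\max_i\|u_i\|$ and $\theta=1-\alpha$. Let $\chi_t=\theta$ for $1\le t\le\Delta$ and $\chi_t=1$ for $\Delta<t\le\tau$. Then $\sum_t\chi_t=\kappa_1$ and $\sum_t\chi_t^2=\kappa_2$.

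Let $g_{i,t}$ be the minibatch gradient map of step $t$, and let $y_{i,t}$ be the point where it is evaluated. One round is
$$m^+=m-\eta\mathcal G(m,u),\qquad u^+=\theta u-\eta\mathcal Q(m,u),\tag{3}$$
where
$$\mathcal G=\sum_{i,t}\rho_i\chi_tg_{i,t}(y_{i,t}),\qquad\mathcal Q_i=\sum_t\chi_tg_{i,t}(y_{i,t})-\mathcal G .$$
Bars denote the full-batch versions of these quantities. Put $\hat H(m)=\sum_{i,t}\rho_i\chi_t\nabla g_{i,t}(m)$, whose mean is $\kappa_1\nabla^2F(m)$.

**Lemma 3.** *There are constants $R_0\ge R$ and $C_0$ with the following properties. Let $\mathcal X=\{\|m-w^\star\|\le R_0,\ \|u\|\le C_0\eta\}$, and define $\mathcal X^+$ in the same way with $R_0+1$ in place of $R_0$.*

*(a) Every round maps $\mathcal X$ into itself.*

*(b) $\mathcal G$ and $\mathcal Q$ are $C^1$, with derivatives bounded by $C$ everywhere. On $\mathcal X^+$,*
$$\partial_m\mathcal G=\hat H(m)+O(\eta),\qquad\bar{\mathcal G}=\kappa_1\nabla F(m)+O(\eta).$$

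*(c) If $s>0$, then at each state of $\mathcal X^+$,*
$$\mathcal G=\bar{\mathcal G}+s\xi+O(\eta sY),\qquad\mathcal Q=\bar{\mathcal Q}+O(sY).$$
*Here $\mathbb E\xi=0$, $\operatorname{Cov}\xi=\kappa_2\Sigma+O(\|m-w^\star\|+\eta)$ and $\|\xi\|\le CY$. Moreover, $0\le sY\le2\delta$ and $\mathbb EY^q\le C_q$ for every $q\geq1$.*

*(d) For two states in $\mathcal X$ driven by the same minibatches, one round contracts $\|m-m'\|+\sqrt\eta\,\|u-u'\|$ in expectation by a factor $1-c\eta$.*

*Proof.* The point $y_{i,t}$ equals $m$, plus a multiple of $u_i$, minus $\eta$ times a combination of earlier gradients. All coefficients lie in $[0,1]$. Induction on $t$ shows that $y_{i,t}$ is $C^1$ with bounded derivative, and that
$$\partial_my_{i,t}=\mathrm{Id}+O(\eta),\qquad\|y_{i,t}-m\|\le C\big(\|u\|+\eta(1+\|m-w^\star\|)\big).\tag{4}$$

Suppose $\|u\|\le1$ and $\eta(1+\|m-w^\star\|)\le1$. By (4) and Assumption 2, each sum $\sum_t\chi_tg_{i,t}(y_{i,t})$ lies within a constant $C_1$ of $\kappa_1\nabla F(m)$. Hence
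$$\|m^+-w^\star\|\le(1-\eta\kappa_1\mu)\|m-w^\star\|+C_1\eta,\qquad\|u^+\|\le\theta\|u\|+2C_1\eta .$$
Taking $R_0=\max\{R,C_1/(\kappa_1\mu)\}$ and $C_0=2C_1/\alpha$ proves (a). Part (b) follows from (4), the chain rule and Assumption 1.

For (c), let $\nu_{i,t}=g_{i,t}(\bar y_{i,t})-\nabla F_i(\bar y_{i,t})$. These vectors are independent, centered and bounded by $2\delta$. The covariance of $\nu_{i,t}$ is $s_i^2$ times the sample covariance of the gradients at $\bar y_{i,t}$. It therefore equals $s_i^2[\Sigma_i+O(\|m-w^\star\|+\eta)]$. Put
$$\xi=s^{-1}\sum_{i,t}\rho_i\chi_t\nu_{i,t},\qquad Y=s^{-1}\max_{i,t}\|\nu_{i,t}\| .$$
Induction gives $\|y_{i,t}-\bar y_{i,t}\|\le C\eta sY$, and both expansions follow. Each coordinate of $\nu_{i,t}$ is $\pm n_i^{-1}$ times a centered sum of $\min(n_i,N_i-n_i)$ draws. Since $\min(n_i,N_i-n_i)/n_i^2\le2s_i^2$, Hoeffding's bound controls all moments of $Y$.

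For (d), let $\tilde H$ be the average of $\hat H$ over the segment $[m,m']$. By (b),
$$m^+-m'^+=(\mathrm{Id}-\eta\tilde H)(m-m')+O(\eta^2\|m-m'\|+\eta\|u-u'\|),$$
$$\|u^+-u'^+\|\le(\theta+C\eta)\|u-u'\|+C\eta\|m-m'\| .$$
Since $\mathbb E\tilde H\succeq\kappa_1\mu\,\mathrm{Id}$, every vector $z$ satisfies $\mathbb E\|(\mathrm{Id}-\eta\tilde H)z\|^2\le(1-2\eta\kappa_1\mu+C\eta^2)\|z\|^2$. The expected new distance is therefore at most
$$(1-\eta\kappa_1\mu+C\eta^{3/2})\|m-m'\|+(\theta+C\sqrt\eta)\sqrt\eta\,\|u-u'\|,$$
which proves (d). $\square$

**Lemma 4.** *Fix $w\in\mathbb R^d$ and the minibatches of $j$ consecutive rounds. The states from which these rounds lead to the global model $w$ form a graph $\{(\varphi_j(u),u)\}$, and $\varphi_j$ is $C\eta$-Lipschitz.*

*Proof.* We have $\varphi_0\equiv w$. Suppose $\varphi_j$ has Lipschitz constant $L_j\le1$, and prepend one round. The new set is described by
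$$m=\eta\mathcal G(m,u)+\varphi_j\big(\theta u-\eta\mathcal Q(m,u)\big).\tag{5}$$
The right side is a contraction in $m$, so there is a unique solution $\varphi_{j+1}(u)$. Subtracting two instances of (5) gives
$$L_{j+1}\le\frac{\theta L_j+C\eta}{1-C\eta}.\tag{6}$$
For small $\eta$, this recursion preserves $L_j\le2C\eta/\alpha$. $\square$

### B. Proof of Lemma 1

By Lemma 3(a) and (d), the full-batch map has an attracting fixed point $(m^\circ,u^\circ)\in\mathcal X$. There $\bar{\mathcal G}=0$, so Lemma 3(b) gives $m^\circ-w^\star=O(\eta)$.

Put $g_i=\nabla F_i(w^\star)$. Equation (3) gives $u_i^\circ=-\eta\kappa_1g_i/\alpha+O(\eta^2)$. Following the round yields $\bar y_{i,t}=m^\circ-\eta a_tg_i+O(\eta^2)$, where
$$a_t=\begin{cases}\kappa_1/\alpha+t-1,&t\le\Delta,\\ \theta\tau/\alpha+t-1-\Delta,&t>\Delta.\end{cases}$$
Summation gives $\sum_t\chi_ta_t=\kappa_3$. Expanding $\bar{\mathcal G}=0$ about $w^\star$, we obtain
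$$\kappa_1H(m^\circ-w^\star)=\eta\kappa_3\sum_i\rho_i\nabla^2F_i(w^\star)g_i+O(\eta^2).$$

By Lemma 4, each finite sequence of minibatches leads to $w^\star$ from exactly one initial model. Outside a countable set of $m_0$, therefore, no $m_k$ equals $w^\star$, whatever the minibatches. If in addition $m_k\to m^\circ\ne w^\star$, then $\inf_kF(m_k)>F^\star$. $\square$

### C. Proof of Proposition 1

We prove the statement for every initial state in $\mathcal X$.

Let $p_0$ be the density $\sigma^{-d}\gamma((\,\cdot-m^\circ)/\sigma)$ conditioned on $\|w-w^\star\|\le R_0$. The covariance of $\gamma$ lies between $c\,\mathrm{Id}$ and $C\,\mathrm{Id}$, and $\sigma\le\sqrt\eta$. Hence the normalizing factor is $1+O(\eta)$.

Draw $\tilde m_0$ from $p_0$, independently of the minibatches. Run the algorithm from $(\tilde m_0,u^\circ)$ with the same minibatches as the original run. Lemma 3(d) gives the coupling bound. It remains to estimate the density of $\tilde m_k$ at a point $w$.

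*Step 1: the backward process.* Let $\mathcal F_j$ be generated by the last $j$ of the $k$ rounds. Apply Lemma 4 to those rounds, and put
$$q_j=\varphi_j(u^\circ),\qquad x_j=(q_j-m^\circ)/\sigma .$$
Then $q_0=w$, and $q_j$ is $\mathcal F_j$-measurable. The next round to be prepended is independent of $\mathcal F_j$.

Let $\mathcal B=\{q:\|q-w^\star\|\le R_0+1\}$ and suppose $q_j\in\mathcal B$. Write $x=x_j$ and $e=x_{j+1}-x_j$. Use (5) at $u=u^\circ$, together with
$$\bar{\mathcal G}(m^\circ,u^\circ)=0,\qquad u^\circ=\theta u^\circ-\eta\bar{\mathcal Q}(m^\circ,u^\circ).$$
Lemma 3(b) and (c), applied at $(q_j,u^\circ)$, first give $\|q_{j+1}-q_j\|\le C\eta(\sigma\|x\|+sY)\le C\eta$. Since $\varphi_j$ is $C\eta$-Lipschitz, substituting this back gives
$$q_{j+1}=q_j+\eta\mathcal G(q_j,u^\circ)+O\big(\eta^2(\sigma\|x\|+sY)\big).$$

Let $A$ be the average of $\partial_m\bar{\mathcal G}(\cdot,u^\circ)$ over $[m^\circ,q_j]$. Dividing by $\sigma=s\sqrt\eta$ yields
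$$e=\eta Ax+\sqrt\eta\,\xi+O(\eta^2\|x\|+\eta^{3/2}Y).\tag{7}$$
Here $\|A\|\le C$ and $x^{\mathsf T}Ax\ge c\|x\|^2$. Both $A-\kappa_1H$ and $\operatorname{Cov}\xi-\kappa_2\Sigma$ are $O(\sqrt\eta\,(1+\|x\|))$.

*Step 2: the Jacobian.* For fixed minibatches, let $T$ be the map $\tilde m_0\mapsto\tilde m_k$. By Lemma 4, it is a bijection of $\mathbb R^d$ with $T^{-1}(w)=q_k$.

Along an orbit, the derivatives with respect to $\tilde m_0$ satisfy $Du=Z\,Dm$, starting from $Z=0$. Indeed, (3) gives $Dm^+=E\,Dm$ with
$$E=\mathrm{Id}-\eta\,\partial_m\mathcal G-\eta\,\partial_u\mathcal G\,Z,\qquad Z^+=(\theta Z-\eta\,\partial_m\mathcal Q-\eta\,\partial_u\mathcal Q\,Z)E^{-1}.$$
The norm of $Z$ obeys (6), so $Z=O(\eta)$. Thus $T$ is a diffeomorphism, and each round adds $-\eta\operatorname{tr}\partial_m\mathcal G+O(\eta^2)$ to $\log\det DT$.

If $p_0(q_k)>0$, the orbit of $(q_k,u^\circ)$ stays in $\mathcal X$. Its state $j$ rounds before the end lies on the graph of $\varphi_j$, so its global model is $q_j+O(\eta^2)$. In particular, every $q_j$ lies in $\mathcal B$.

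Let $h_j=\operatorname{tr}\hat H(q_j)$, computed with the minibatches of the $(j+1)$-th round from the end. Then $|h_j|\le C$ and
$$\mathbb E[h_j\mid\mathcal F_j]=\kappa_1\operatorname{tr}H+O(\sqrt\eta\,(1+\|x_j\|)).$$
Lemma 3(b) and the change of variables formula give
$$p_k(w)=e^{O(\eta^2k)}\,\mathbb E\Big[p_0(q_k)\prod_{j<k}(1+\eta h_j)\mathbf 1\{q_j\in\mathcal B\}\Big].\tag{8}$$

*Step 3: two test functions.* On $\{q_j\in\mathcal B\}$, put $\mathcal K\phi=\mathbb E[(1+\eta h_j)\phi(x+e)\mid\mathcal F_j]$. Let $W(x)=(1+\|x\|^2)^{-n}$, where $n\ge d$ is chosen below. By (7),
$$1+\|x\|\le C(1+Y)(1+\|x+te\|),\qquad0\le t\le1 .$$
This inequality and the moments of $Y$ control the Taylor remainders that follow.

Expand $W$ to first order. We have $\nabla W=-2nxW/(1+\|x\|^2)$ and $\|\nabla^2W\|\le C_nW/(1+\|x\|^2)$. Hence (7) gives
$$\mathcal KW\le W(x)\Big[1+(C-cn)\eta+C_n\eta^2+\frac{C_n\eta}{1+\|x\|}\Big],$$
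with $c,C$ independent of $n$. Fix $n$ so that $C-cn\le-4$. Outside a fixed ball, the bracket is at most $1-2\eta$. Inside that ball, $W\le C\gamma$. Therefore
$$\mathcal KW\le(1-2\eta)W(x)+C\eta\gamma(x).\tag{9}$$

Next expand $\gamma$ to second order. By (7), $\mathbb Ee=\eta\kappa_1Hx$ and $\mathbb Eee^{\mathsf T}=\eta\kappa_2\Sigma$, each up to $O(\eta^{3/2}(1+\|x\|^2))$. The derivatives of $\gamma$ decay faster than every power, so
$$\mathcal K\gamma=\gamma+\eta\Big[\kappa_1(\operatorname{tr}H)\gamma+\kappa_1(Hx)^{\mathsf T}\nabla\gamma+\frac{\kappa_2}2\operatorname{tr}(\Sigma\nabla^2\gamma)\Big]+O(\eta^{3/2}W).$$
The covariance $\Gamma_0$ of $\gamma$ satisfies $\kappa_1(H\Gamma_0+\Gamma_0H)=\kappa_2\Sigma$, which makes the bracket vanish. Thus, for a constant $C_2$,
$$|\mathcal K\gamma-\gamma(x)|\le C_2\eta^{3/2}W(x).\tag{10}$$

*Step 4: iteration.* Put $V^\pm=\gamma\pm C_2\sqrt\eta\,W$. By (9) and (10),
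$$\mathcal KV^+\le(1+C\eta^{3/2})\gamma+(1-\eta)C_2\sqrt\eta\,W\le(1+C\eta^{3/2})V^+,$$
$$\mathcal KV^-\ge(1-C\eta^{3/2})\gamma-(1-\eta)C_2\sqrt\eta\,W\ge(1-C\eta^{3/2})V^- .$$
Since $\mathcal K$ preserves order, the lower inequality also holds for $V^0=\max(V^-,0)$.

If $\|m^\circ+\sigma x-w^\star\|>R_0$, then $\|x\|\ge1/(2\sqrt\eta)$, and so $V^0(x)=0$. Consequently $V^0(x_j)$ vanishes when $q_j\notin\mathcal B$, and
$$V^0(x_k)\le\sigma^dp_0(q_k)\le(1+C\eta)V^+(x_k).$$
Insert these bounds in (8) and condition successively on $\mathcal F_{k-1},\dots,\mathcal F_0$. This gives
$$e^{-C\eta^{3/2}k}V^0(x_0)\le\sigma^dp_k(w)\le(1+C\eta)e^{C\eta^{3/2}k}V^+(x_0).$$
The proposition follows because $\gamma+W\le C(1+\|x\|)^{-d}$. $\square$

### D. Proof of Lemma 2

Again the initial state is arbitrary in $\mathcal X$. By the Markov property, it suffices to treat $k=k(r)$. For a large enough constant in $k(r)$, Markov's inequality gives
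$$\mathbb P(\|m_k-\tilde m_k\|>r^2)\le r^{d+1}.\tag{11}$$
The function $\sqrt{2(F-F^\star)}$ is $\sqrt\beta$-Lipschitz. Up to the error (11), therefore, $\mathbb P(m_k\in B_r)$ lies between the integrals of $p_k$ over the two sets $B_{r\pm\sqrt\beta r^2}$. By Taylor's theorem, both have volume $\omega_d(\det H)^{-1/2}r^d(1+O(r))$.

Assumption 4 gives $\sigma\ge\sqrt\lambda\,\eta$. On these sets, Lemma 1 then gives
$$x=(w-m^\circ)/\sigma=-\eta b/\sigma+O(r/\sigma+\eta).$$
Hence $x$ is bounded, $\gamma(x)\asymp1$ and $\epsilon(x)=O(\sqrt\eta)$. Finally,
$$\sigma^{-d}\gamma(\eta b/\sigma)=(2\pi\eta^2)^{-d/2}e^{-\Phi(v)/2}.$$
This proves $p(r)\asymp(r/\sigma)^d$. Proposition 1 gives the remaining claim, since $\eta^{3/2}k(r)=O(\sqrt\eta\log(1/r))$. $\square$

### E. Proof of Theorem 1

Fix $\eta$. By Lemma 2, there is $\varepsilon=C\sqrt\eta$ such that, for all sufficiently small $r$, all $k\ge k(r)$ and every initial state in $\mathcal X$,
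$$r^{d+\varepsilon}\le\mathbb P(m_k\in B_r)\le r^{d-\varepsilon}.$$

Take $r=K^{-1/(d+2\varepsilon)}$ and inspect the rounds that are multiples of $k(r)$. The probability that all of them miss $B_r$ is at most
$$\exp\big(-\lfloor(K-1)/k(r)\rfloor\,r^{d+\varepsilon}\big).$$
This is summable in $K$, so the Borel–Cantelli lemma gives the upper bound.

Now take $r_k=k^{-1/(d-2\varepsilon)}$. Then $\sum_k\mathbb P(m_k\in B_{r_k})<\infty$, so almost surely $m_k\notin B_{r_k}$ for all large $k$. Outside the countable set in the proof of Lemma 1, the finitely many remaining models have positive gaps. Since $r_k$ decreases to zero, $w^K\notin B_{r_K}$ for all large $K$. $\square$

### F. Returns to the Optimum

We now measure distance in units of one noisy step:
$$\zeta_k=\frac{(\kappa_2\Sigma)^{-1/2}(m_k-w^\star)}{s\eta}.$$
Let $e=\zeta^+-\zeta$. On $\mathcal X$, Lemma 3(b) and (c) and Assumption 4 give
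$$\begin{gathered}\|\mathbb Ee\|\le C(\eta\|\zeta\|+\sqrt\eta),\qquad\|e\|\le C(\eta\|\zeta\|+1+Y),\\ \mathbb Eee^{\mathsf T}=\mathrm{Id}+O(\eta+\eta\|\zeta\|+\eta^2\|\zeta\|^2).\end{gathered}\tag{12}$$

**Lemma 5.** *Let $d\ge3$. There is a constant $a_0\ge1$ such that the following holds for $a\ge a_0$. With $\ell_j=(\|\zeta_j\|^2+a^2)^{1/2}$, for every $J$ and every initial state in $\mathcal X$,*
$$\mathbb E\sum_{j<J}\ell_j^{-5/2}\le C(a^{-1/2}+J\eta^{5/4}),$$
$$\mathbb P\Big(\min_{j\le J}\|\zeta_j\|\le a\Big)\le Ca^{1/2}(\ell_0^{-1/2}+J\eta^{5/4}).$$

*Proof.* Let $U=\ell^{-1/2}$, regarded as a function of $\zeta$. Then
$$\operatorname{tr}\nabla^2U=-\tfrac d2\ell^{-5/2}+\tfrac54\|\zeta\|^2\ell^{-9/2}\le-\tfrac14\ell^{-5/2}.$$
Its derivatives of order $q\le3$ are $O(\ell^{-1/2-q})$. By (12), $\ell(\zeta)\le C(1+Y)\ell(\zeta+te)$ for $0\le t\le1$. Taylor's theorem and (12) give
$$\mathbb EU(\zeta^+)-U(\zeta)\le\ell^{-5/2}\Big[-\tfrac18+C\big(\ell^{-1}+\sqrt\eta\,\ell+\eta\ell^2\big)\Big].$$
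Choose $a_0$ so that $C/\ell\le1/32$. If $\sqrt\eta\,\ell\le c$, the bracket is at most $-1/16$. Otherwise its last two terms contribute at most $C\eta\ell^{-1/2}\le C\eta^{5/4}$. In both cases,
$$\mathbb EU(\zeta^+)\le U(\zeta)-\tfrac1{16}\ell^{-5/2}+C\eta^{5/4}.$$
Summing proves the first claim. The second follows from the maximal inequality for the nonnegative supermartingale $U(\zeta_j)+C\eta^{5/4}(J-j)$. $\square$

### G. Proof of Theorem 2

Let $r=z\sqrt{\mathcal E}$, with $z$ in a fixed compact subset of $(0,\infty)$. By (1), $r/\sigma$ is at most a positive power of $\eta$, and $\log(1/r)$ is at most a constant times $\log(1/\eta)$. Put $J=k(r)=o(K)$ and $p=p(r)$. By Lemma 2, from every state in $\mathcal X$,
$$\mathbb P(m_k\in B_r)=(1+o(1))p,\qquad k\ge J.\tag{13}$$
The same holds for $B_{2r}$ with $2^dp$ in place of $p$.

Choose $a=\max\{a_0,Cr/(s\eta)\}$ so that $m\in B_r$ implies $\|\zeta\|\le a$. Then $a\sqrt\eta$ is at most a positive power of $\eta$, so $a^{1/2}J\eta^{5/4}\to0$. Lemma 5 has two consequences.

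First, the actual initial state has $\ell_0\ge c/\eta$. Hence the probability of visiting $B_r$ before round $J$ is $o(1)$.

Second, let $\mathcal R$ be the supremum, over states of $\mathcal X$ with $m\in B_r$, of the expected number of visits to $B_r$ in rounds $0,\dots,J-1$. Then $\mathcal R\le Ca^2$.

We also have
$$\frac{Kp}{a^2}\asymp K\min\{(r/\sigma)^d,\ \eta(r/\sigma)^{d-2}\}.\tag{14}$$
By the definition of $\mathcal E$, the right side lies between $z^d$ and $z^{d-2}$.

*(a) Upper bound on the gap.* Consider a block of $L$ rounds with $J=o(L)$. Let $X$ count the visits to $B_r$ after its first $J$ rounds. Then $\mathbb EX=(1+o(1))Lp$. Conditioning on the first such visit gives
$$\mathbb EX\le\mathbb P(X\ge1)\,[\mathcal R+(1+o(1))Lp].$$
Thus, whatever the state at the start of the block,
$$(1-o(1))\frac{Lp}{\mathcal R+Lp}\le\mathbb P(X\ge1)\le(1+o(1))Lp.\tag{15}$$
For $L=K$ and $z\ge1$, (14) and (15) show that $B_r$ is missed with probability at most $Cz^{-(d-2)}+o(1)$.

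*(a) Lower bound on the gap.* Start from a state with $m\in B_r$, so that $\|\zeta_0\|\le\eta^{-1/2}$. By (12),
$$\mathbb E\|\zeta_{j+1}-\zeta_0\|^2\le(1+C\eta)\,\mathbb E\|\zeta_j-\zeta_0\|^2+C .$$
Hence $\mathbb E\|\zeta_j-\zeta_0\|^2\le Cj$ for $j\le1/\eta$. Markov's inequality gives $\mathbb P(m_j\in B_{2r})\ge1/2$ for $0\le j\le c(r/(s\eta))^2$.

A visit to $B_r$ therefore produces at least $ca^2$ visits to $B_{2r}$ in expectation, counting the visit itself. The expected number of visits to $B_{2r}$ in rounds $J,\dots,2K$ is at most $CKp$. For $z\le1$, it follows that $B_r$ is visited before round $K$ with probability at most
$$CKp/a^2+o(1)\le Cz^{d-2}+o(1).$$
Taking $z$ large in the first estimate and small in the second proves (a).

*(b)* Here $\mathcal L(v)\asymp\sigma^2K^{-2/d}=\mathcal E$. Take $r^2=2x\mathcal L(v)$. Then $Kp=x^{d/2}$ and $r/(s\eta)\to0$, so $a=a_0$. We first show that $\mathcal R=1+o(1)$.

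By Assumption 3, some device satisfies $\rho_is_i^2(\Sigma_i)_{11}\ge\lambda s^2$. For this device, $\rho_i$, $s_i/s$ and $(\Sigma_i)_{11}$ are all bounded below. Moreover, $n_i\to\infty$ and $N_i-n_i\ge(s_in_i)^2\to\infty$.

Fix a large $\Lambda$. Uniformly over states with $\|\zeta\|\le\Lambda$, the first coordinate of $\rho_i\chi_\tau\nu_{i,\tau}/s$ is asymptotically Gaussian by [18]. Its variance is bounded below, since $\chi_\tau>0$. This summand of $\xi$ is independent of the others. The set $B_r$ has radius $o(1)$ in the $\zeta$ coordinates, so Lemma 3(c) gives $\mathbb P(m^+\in B_r)=o(1)$ for these states.

If $\|\zeta\|>\Lambda$, then by (12) a visit in the next round requires $Y\ge c\|\zeta\|$. This has probability at most $C\|\zeta\|^{-3}$. Thus every state satisfies
$$\mathbb P(m^+\in B_r)\le\big(o(1)+C\Lambda^{-1/2}\big)\ell^{-5/2}.$$
Lemma 5 gives $\mathcal R\le1+o(1)+C\Lambda^{-1/2}$. Since $\Lambda$ is arbitrary, $\mathcal R=1+o(1)$.

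Put $t=x^{d/2}$. Fix an integer $n>t$ and split the horizon into $n$ blocks of length $\lfloor K/n\rfloor$. The first $J$ rounds of the blocks, together with the leftover rounds, contain a visit with probability $o(1)$. For the first block this was shown above, and for the rest it follows from (13). Applying (15) block by block gives
$$(1-t/n)^n-o(1)\le\mathbb P(w^K\notin B_r)\le(1+t/n)^{-n}+o(1).$$
Letting $n\to\infty$ proves (b). $\square$

### H. Proof of Theorem 3

*(a)* The hypotheses give $c\|v\|_\infty\mathrm{Id}\preceq\Gamma(v)\preceq C\|v\|_\infty\mathrm{Id}$. Since $\|b\|\asymp1$, the function $\Phi$ tends to infinity as $\|v\|_\infty\to0$ or $\|v\|_\infty\to\infty$. Hence a minimizer exists, and every minimizer has $\|v^\star\|_\infty\asymp1$. Differentiating
$$\Phi(tv^\star)=d\log t+\log\det\Gamma(v^\star)+t^{-1}b^{\mathsf T}\Gamma(v^\star)^{-1}b$$
at $t=1$ gives the stated identity.

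*(b)* We have $n_i^\star\sqrt\eta\to\infty$. Rounding therefore changes $v_i$ by $O(1/(\eta\,n_i^{\star2}))=o(1)$. It follows that $s^2\asymp\eta$, that $s\min_in_i^\star\to\infty$, and that $\mathcal L(v)/\mathcal L(v^\star)\to1$. After decreasing $\lambda$ if necessary, Theorem 2(b) applies.

*(c)* Put $r^2=2x\mathcal L(v^\star)$. Then $r=o(\eta)$, and $k(r)\le J$ for a suitable constant in $J$. With full batches, $\|m_k-m^\circ\|=o(\eta)$ for $k\ge J$, while $\|m^\circ-w^\star\|\ge c\eta$. No visit to $B_r$ then occurs after the burn-in.

For any other choice, Assumption 3 holds. We apply Proposition 1, which does not require Assumption 4. On $B_{2r}$ we have $w-m^\circ=-\eta b'$ with $b'=b+o(1)$. The error term satisfies
$$\sigma^{-d}\epsilon\big((w-m^\circ)/\sigma\big)\le C\sqrt\eta\,\|w-m^\circ\|^{-d}=o(\eta^{-d}).$$

The condition number of $\Gamma(v)$ is bounded. Hence
$$b'^{\mathsf T}\Gamma(v)^{-1}b'\ge b^{\mathsf T}\Gamma(tv)^{-1}b$$
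for some $t=1+o(1)$, uniformly in $v$ and $w$. The Gaussian term is therefore at most
$$(2\pi\eta^2)^{-d/2}\,t^{d/2}e^{-\Phi(tv)/2}\le(1+o(1))(2\pi\eta^2)^{-d/2}e^{-\Phi(v^\star)/2}.$$

Combining these bounds with (11), as in the proof of Lemma 2, gives
$$\mathbb P(m_k\in B_r)\le(1+o(1))\,x^{d/2}/K$$
for all $k\ge J$ and every initial state in $\mathcal X$. This is the only input needed for the upper bound in (15). The block argument then shows that rounds $J,\dots,K-1$ all miss $B_r$ with probability at least $(1-x^{d/2}/n)^n-o(1)$. Letting $n\to\infty$ completes the proof. $\square$
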